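\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of feasibility, safety, and convergence for distributionally robust iterative MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
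\maketitle

\begin{abstract}
This paper gives a short proof that the distributionally robust iterative model predictive control (MPC) scheme of Zolanvari and Cherukuri is recursively feasible, safe with high probability, and convergent. The setting is theirs: compact constraint sets, a continuous positive definite stage cost, a robustly safe initial trajectory, reliable ambiguity sets, attained minima, and earlier iterations that end at the target. Adapting an argument from rollout algorithms, we regard each MPC step as the choice of a cheapest complete trajectory. The chosen trajectory is, without modification, a candidate at the next step. All three guarantees follow, with no shifted plan, terminal descent inequality, or Lyapunov theorem. The same observation shows that an iteration costs no more than any trajectory still stored. A scalar example shows that an additional cost comparison stated in the original paper needs a shift of index, and we prove the corrected statement.
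\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that repeats a task in an uncertain environment gains two things from each attempt: a route to the target and samples of the uncertainty. Zolanvari and Cherukuri~\cite{ZC21} proposed a scheme that uses both. Old routes supply the terminal set and terminal cost, as in learning MPC~\cite{RB18}. The samples supply a distributionally robust (DR) risk constraint, and routes that violate the latest constraint are discarded. Their main result~\cite[Props.~V.1 and~V.2]{ZC21} is that every iteration is feasible, safe with high probability, and convergent. Our purpose is to prove this result as directly as possible.

\subsubsection*{Literature review}
The proof in~\cite{ZC21}, kept in the extended version~\cite{ZC23}, shifts the optimal plan and appends an input to obtain feasibility. A second such construction gives a descent estimate for the value function, and a separate Lyapunov result then gives convergence. This follows the classical shift argument~\cite{MRRS00}. It is well known that the last step can be replaced by summing the descent inequalities; see~\cite{SMR99} and the recent general treatment~\cite{KMST26}. The shortest analysis of learning MPC that we know is due to Li, Johansson, M{\aa}rtensson, and Bertsekas~\cite{LJMB21}. It obtains feasibility and a cost bound together, without continuity assumptions, by propagating an inequality for the terminal cost through value iteration.

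The idea we borrow comes from finite-horizon rollout. There one compares complete trajectories, and a \emph{sequentially consistent} heuristic keeps the previous trajectory available at the next stage. This idea is due to Bertsekas, Tsitsiklis, and Wu~\cite{BTW97}. The version closest to ours is~\cite[Prop.~2.1]{B20}, which treats a finite horizon and one-step lookahead; see also~\cite{LCLFB26} for repeated tasks. The connection between MPC and rollout is likewise known~\cite{B05,LJMB21}.

\subsubsection*{Setup and contributions}
We keep the algorithm and hypotheses of~\cite{ZC21}, which are recalled in Sections~\ref{sec:problem} and~\ref{sec:scheme}. In particular, a robustly safe trajectory is given, feasible problems are solved to optimality, and an iteration starts only after the preceding one reaches the target. Our contribution is the proof. We write the MPC problem, for any horizon, as a minimization over complete trajectories that eventually follow a stored one. In this form the consistency needed by the rollout argument is automatic, because a tail of a stored tail is again stored. One induction gives feasibility, the DR constraint, and a bound on the total cost. Safety follows when the ambiguity set is reliable, and convergence follows by compactness. No external result on MPC or dynamic programming is used. Remark~\ref{re:compare} lists the steps saved over the earlier proofs.

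We also treat~\cite[Prop.~V.3]{ZC21}, which is stated there without proof. We prove its claim that the safe set grows when the ambiguity set shrinks. Its cost comparison is false as printed (Section~\ref{sec:example}), and we prove it with the iteration index moved by one.

\section{Preliminaries}\label{sec:prelims}

\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $[a]_+$ for $\max(a,0)$, and $\PP(\WW)$ for the set of probability distributions on $\WW$. A minimum over the empty set is $+\infty$.

\subsubsection{Conditional Value-at-Risk}
For $\beta\in(0,1)$ and a bounded random variable $Z$ under a distribution $\mu$, let
\begin{equation}\label{eq:cvar}
\CVaR_\beta^\mu[Z]:=\inf_{\tau\in\real}\bigl\{\tau+\beta^{-1}\mathbb{E}^\mu[Z-\tau]_+\bigr\}.
\end{equation}
Choosing $\tau=\delta$ shows that $Z\le\delta$ implies $\CVaR_\beta^\mu[Z]\le\delta$.

\section{Problem Statement}\label{sec:problem}

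The system is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\XX,\quad u_t\in\UU,
\end{equation}
with $\XX\subset\real^{n_x}$ and $\UU\subset\real^{n_u}$ compact. Convexity, which is assumed in~\cite{ZC21}, will not be used. The target $x_F\in\XX$ is an equilibrium: $0\in\UU$ and $f(x_F,0)=x_F$. The stage cost $r:\XX\times\UU\to[0,\infty)$ is continuous and vanishes exactly at $(x_F,0)$.

A \emph{trajectory} is an infinite sequence $p=(x_t,u_t)_{t\ge0}$ obeying~\eqref{eq:sys}. Its \emph{cost} and its \emph{tail} from time $s$ are
\[
J(p):=\sum_{t=0}^\infty r(x_t,u_t),\qquad p_{\ge s}:=(x_{s+t},u_{s+t})_{t\ge0}.
\]
A run that stops at $x_F$ is regarded as a trajectory by repeating $(x_F,0)$ forever.

The task is to move from $x_S\in\XX$ to $x_F$ at low cost, subject to
\begin{equation}\label{eq:risk}
\CVaR_\beta^{\Pb}[g(x_t,w)]\le\delta\qquad\text{for all }t\ge0.
\end{equation}
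Here $\delta>0$, the variable $w$ has an unknown distribution $\Pb$ on a compact set $\WW\subset\real^{n_w}$, and $g:\XX\times\WW\to\real$ is continuous.

\section{Distributionally Robust Risk-constrained Iterative MPC}\label{sec:scheme}

This section restates Algorithms~1 and~2 of~\cite{ZC21}, together called DR-RC-Iterative-MPC. Iteration $j$ produces a trajectory $p^j=(x^j_t,u^j_t)_{t\ge0}$ with $x_0^j=x_S$.

\subsection{Components of the Iterative Framework}

\subsubsection{Data and Ambiguity Sets}
Some samples of $w$ are given initially, and one more is observed at each time step. A map $\Db$ turns the samples available after iteration $j$ into a nonempty \emph{ambiguity set} $\DD^j\subseteq\PP(\WW)$. The states that satisfy the resulting DR constraint form the set
\[
\XX^j:=\Bigl\{x\in\XX \Bigm| \sup_{\mu\in\DD^j}\CVaR^\mu_\beta[g(x,w)]\le\delta\Bigr\}.
\]
The set used in iteration $j$ is \emph{reliable} at level $\zeta\in(0,1)$ if
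\begin{equation}\label{eq:reliable}
\Pr\bigl(\Pb\in\DD^{j-1}\bigr)\ge\zeta,
\end{equation}
where the probability is over the samples. This is condition~(7) of~\cite{ZC21}, on which the safety proof there rests.

\subsubsection{Sampled Safe Set and Minimum Cost-to-go}
Let $\II^j\subseteq\{0,\dots,j\}$ index the trajectories retained after iteration $j$. The sampled safe set and the terminal cost are
\begin{align}
\Ss^j&:=\{(i,x^i_s,J(p^i_{\ge s}))\mid i\in\II^j,\ s\ge1\},\notag\\
Q^j(x)&:=\min\{J(p^i_{\ge s})\mid i\in\II^j,\ s\ge1,\ x^i_s=x\}.\label{eq:Q}
\end{align}
Retained trajectories end at $x_F$, so $\Ss^j$ is finite and $Q^j$ is finite exactly at the states that appear in $\Ss^j$. Nothing below changes if $s=0$ is also allowed for some of the trajectories.

\begin{assumption}\longthmtitle{Robust initial trajectory}\label{as:init}
We have $\II^0=\{0\}$, where $p^0$ starts at $x_S$, stops at $x_F$ after finitely many steps, and satisfies $g(x^0_t,w)\le\delta$ for all $t\ge0$ and $w\in\WW$.
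\end{assumption}

\subsubsection{Finite-Horizon Problem}
Fix a horizon $K\ge1$. In iteration $j$, the problem posed at the state $x$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad&\textstyle\sum_{k=0}^{K-1}r(z_k,v_k)+Q^{j-1}(z_K)\\
\text{s.t.}\quad&z_0=x,\quad Q^{j-1}(z_K)<\infty,\\
&z_{k+1}=f(z_k,v_k),\quad 0\le k<K,\\
&z_k\in\XX^{j-1},\ v_k\in\UU,\quad 0\le k<K.
\end{aligned}
\end{equation}
We call its feasible points \emph{plans}. As in~\cite{ZC21}, the minimum is taken to be attained whenever a plan exists (see Remark~\ref{re:hyp}).

\subsection{The Iterative Framework}

Iteration $j\ge1$ has three steps.
\begin{enumerate}
\item While $x^j_t\ne x_F$, choose any optimal plan for~\eqref{eq:mpc} at $x=x^j_t$, and set $u^j_t=v_0$ and $x^j_{t+1}=f(x^j_t,u^j_t)$.
\item On reaching $x_F$, form $\DD^j$ from the enlarged dataset.
\item Retain the trajectories that pass the new constraint:
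\begin{equation}\label{eq:prune}
\II^j=\{i\in\II^{j-1}\cup\{j\}\mid x^i_s\in\XX^j\ \ \forall s\ge1\}.
\end{equation}
\end{enumerate}
A statement about iteration $j$ thus presupposes that the earlier iterations have ended. We do not assume that iteration $j$ itself ends.

\begin{remark}\longthmtitle{On the hypotheses}\label{re:hyp}
Attainment is automatic if $f$ is continuous. Indeed, by~\eqref{eq:cvar}, the worst-case risks at $x$ and $y$ differ by at most $\max_w|g(x,w)-g(y,w)|$, so $\XX^{j-1}$ is compact. For each of the finitely many terminal states, \eqref{eq:mpc} then minimizes a continuous function over a compact set.

Condition~\eqref{eq:reliable} concerns the dataset actually collected, whose size may be random. Suppose that the earlier iterations end almost surely and that $\Db$ misses $\Pb$ with probability at most $\alpha_N$ on the first $N$ samples. A union bound then gives~\eqref{eq:reliable} whenever $\sum_N\alpha_N\le1-\zeta$.
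\end{remark}

\section{Properties of DR-RC-Iterative-MPC}\label{sec:properties}

The first result contains~\cite[Prop.~V.1]{ZC21}, together with the cost bound on which the other results depend.

\begin{proposition}\longthmtitle{Feasibility, safety, and cost}\label{pr:main}
Under Assumption~\ref{as:init}, the following hold in every iteration $j\ge1$, however the optimal plans are chosen.
\begin{enumerate}
\item For all $t\ge0$, problem~\eqref{eq:mpc} is feasible at $x^j_t$, and $x^j_t\in\XX^{j-1}$.
\item If~\eqref{eq:reliable} holds, then with probability at least $\zeta$ the trajectory $p^j$ satisfies~\eqref{eq:risk} at all times simultaneously.
\item $J(p^j)\le J(p^i)$ for every $i\in\II^{j-1}$. In particular, $J(p^j)\le J(p^0)<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:cvar}, the states of $p^0$, including $x_S$ and $x_F$, satisfy every DR constraint. Hence, by~\eqref{eq:prune}, $0\in\II^{j-1}$ and every retained trajectory stays in $\XX^{j-1}$. We may let the controller run forever, since at $x_F$ the only optimal plan is to rest there at zero cost.

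Call the tails $p^i_{\ge s}$ with $i\in\II^{j-1}$ and $s\ge1$ \emph{stored}. Once the run has reached time $t$, let $\CC_t$ be the set of trajectories from $x_S$ that stay in $\XX^{j-1}$ and satisfy:
\begin{itemize}
\item[(a)] their first $t$ inputs are $u^j_0,\dots,u^j_{t-1}$;
\item[(b)] their tail from time $t+K$ is stored.
\end{itemize}
Every $p^i$ with $i\in\II^{j-1}$ belongs to $\CC_0$.

Suppose that $\CC_t\ne\emptyset$. Its members are exactly the concatenations of the executed past, a plan at $x^j_t$, and a stored tail starting where that plan ends. In particular, a plan exists. By~\eqref{eq:Q}, the objective in~\eqref{eq:mpc} is the cost of a plan followed by its cheapest stored tail. As the past is fixed, the optimal plan chosen at time $t$ therefore extends to a cheapest member $q_t$ of $\CC_t$. Now
\begin{equation}\label{eq:key}
q_t\in\CC_{t+1}.
\end{equation}
Indeed, (a) holds because the controller applies the time-$t$ input of $q_t$, and (b) holds because a tail of a stored tail is stored.

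By induction, every $\CC_t$ is nonempty, which proves~(i). On the event $\Pb\in\DD^{j-1}$, all states in $\XX^{j-1}$ satisfy the true risk constraint, which proves~(ii). Finally, \eqref{eq:key} and minimality give, for $i\in\II^{j-1}$,
\[
J(p^i)\ge J(q_0)\ge\dots\ge J(q_t)\ge\sum_{k=0}^{t-1}r(x^j_k,u^j_k),
\]
where the last inequality uses (a) and $r\ge0$. Letting $t\to\infty$ proves~(iii).
\end{proof}

The convergence result~\cite[Prop.~V.2]{ZC21} now follows from the standard observation that a trajectory of finite cost can spend only finitely many steps far from the target.

\begin{proposition}\longthmtitle{Convergence}\label{pr:conv}
Under Assumption~\ref{as:init}, every iteration $j\ge1$ satisfies $(x^j_t,u^j_t)\to(x_F,0)$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $\epsilon>0$. On the compact set of pairs $(x,u)\in\XX\times\UU$ with $\|x-x_F\|+\|u\|\ge\epsilon$, the positive continuous function $r$ is bounded below by some $m_\epsilon>0$. By Proposition~\ref{pr:main}(iii), $p^j$ visits this set at most $J(p^0)/m_\epsilon$ times.
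\end{proof}

This completes the proof of the main result of~\cite{ZC21}. The bound on the number of visits is the same for all iterations, horizons, and datasets.

\begin{remark}\longthmtitle{Comparison with earlier proofs}\label{re:compare}
The two short routes mentioned in Section~\ref{sec:intro} both begin with a terminal inequality: each stored state $z$ has an admissible input $v$ with
\[
r(z,v)+Q^{j-1}(f(z,v))\le Q^{j-1}(z).
\]
The shift argument~\cite{MRRS00,KMST26} then builds a new plan, checks its constraints, estimates its cost, and telescopes. The argument of~\cite[Props.~3.1 and~3.3]{LJMB21} instead invokes the principle of optimality, an induction on the horizon, and a comparison theorem for stationary policies.

In our proof, the description of $\CC_t$ and the membership~\eqref{eq:key} replace all of these steps. The competitor at time $t+1$ is the very trajectory chosen at time $t$, so its cost needs no estimate. The inputs also need not come from a feedback law, so ties may be broken in any way. The usual descent inequality can be recovered by cancelling the common past in $J(q_{t+1})\le J(q_t)$. The gain therefore lies in the derivation, and we do not claim a new stability principle.
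\end{remark}

We turn last to the comparison of successive iterations.

\begin{proposition}\longthmtitle{Behavior across iterations}\label{pr:across}
Let Assumption~\ref{as:init} hold. If iteration $j\ge1$ ends and $\DD^j\subseteq\DD^{j-1}$, then
\[
\Ss^j=\Ss^{j-1}\cup\{(j,x^j_s,J(p^j_{\ge s}))\mid s\ge1\}
\]
and $J(p^{j+1})\le J(p^j)$.
\end{proposition}

\begin{proof}
The hypothesis gives $\XX^{j-1}\subseteq\XX^j$. The trajectories indexed by $\II^{j-1}$ stay in $\XX^{j-1}$, and so does $p^j$ by Proposition~\ref{pr:main}(i). Thus~\eqref{eq:prune} discards nothing, which is the first claim. As $j\in\II^j$, the second claim is Proposition~\ref{pr:main}(iii) for iteration $j+1$.
\end{proof}

Under the same inclusion, and assuming that the optimal value of~\eqref{eq:mpc} is continuous at $x_F$, the conclusion printed in~\cite[Prop.~V.3]{ZC21} is $J(p^j)\le J(p^{j-1})$. By Proposition~\ref{pr:main}(iii), that inequality holds whenever $j-1\in\II^{j-1}$, with no need for continuity. The next section shows that it can fail once $p^{j-1}$ has been discarded.

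\section{Example}\label{sec:example}

\subsubsection{Setup}
Let $\XX=[0,3]$, $\UU=[0,2]$, $f(x,u)=x-u$, $r(x,u)=x+u$, $x_S=3$, $x_F=0$, and $K=2$. Let $\WW=\{0,1\}$, $\beta=1/2$, $\delta=1$, and
\[
g(x,w)=w\,h(x),\qquad h(x)=1+\bigl[(x-\tfrac12)(2-x)\bigr]_+ .
\]
Then $1\le h\le2$, and $h>1$ exactly on $(\frac12,2)$. The trajectory $p^0$ with states $3,2,0$ satisfies Assumption~\ref{as:init}.

Put $\mathcal{A}=\{\mu\mid\mu(\{1\})\le1/4\}$. Let $\Db$ return $\mathcal{A}$ if the first sample is $0$ and at most a quarter of the samples are $1$, and let it return $\PP(\WW)$ otherwise. This map misses $\Pb$ only if $\Pb(\{1\})>1/4$ and the first sample is $0$. It is therefore reliable at level $\zeta=1/4$ for every $\Pb$ and every sample size, fixed or random. From~\eqref{eq:cvar},
\[
\CVaR^\mu_{1/2}[g(x,w)]=h(x)\min\{1,2\mu(\{1\})\}.
\]
Hence the DR constraint allows all of $[0,3]$ under $\mathcal{A}$, and allows exactly $[0,\frac12]\cup[2,3]$ under $\PP(\WW)$.

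\subsubsection{Results}
The inputs of a trajectory from $x$ to $0$ sum to $x$, so its cost is $2x+\sum_{t\ge1}x_t$. At an allowed state $x\le2$, the controller therefore moves straight to $0$, and the optimal value is $2x$. In particular, the optimal value is continuous at $x_F$ in every iteration. At $x=3$, the controller moves to the smallest allowed state in $[1,3]$. Every iteration thus takes two steps.

Suppose that the initial dataset is the single sample $0$, that iteration~1 observes $1,0$, and that iteration~2 observes $0,0$. This has probability $1/32$ when $\Pb$ is uniform. Then $\DD^0=\mathcal{A}$, $\DD^1=\PP(\WW)$, and $\DD^2=\mathcal{A}$. The trajectory $p^1$ has states $3,1,0$ and is discarded, while $p^2$ has states $3,2,0$. Consequently,
\[
\DD^2\subsetneq\DD^1\qquad\text{but}\qquad J(p^2)=8>7=J(p^1),
\]
contrary to the last assertion of~\cite[Prop.~V.3]{ZC21} for $j=2$.

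\section{Conclusions}

Under the hypotheses of~\cite{ZC21}, we derived feasibility, safety, and convergence of DR-RC-Iterative-MPC from one fact: the complete trajectory selected at a time step is still available at the next. The same fact bounds the cost of an iteration by that of every retained trajectory, which gives the corrected comparison across iterations. As in~\cite{ZC21}, convergence is asymptotic, and the analysis requires stored trajectories to reach the target exactly. Conditions for arrival in finite time are studied in~\cite{ZC23}.

\end{document}
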